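\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[text={6.5in,8.75in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{A tracing rule for sample size in normal reflexive path analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

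\begin{abstract}
Whether partial least squares (PLS) has anything to offer in small samples is a standing dispute in path analysis. We determine, up to a constant factor, how many observations a normal reflexive path model requires, for a fixed number of constructs and any numbers of indicators. We assume that the constructs are not nearly collinear, that the error covariances are bounded, and that each block of indicators has two halves with independent errors and non-vanishing loading vectors. Products along paths assign a number $q_v$ to each construct, and the covariance of constructs $u$ and $v$ has effective sample size $nq_uq_v$. This gives the minimax error for every parameter of every structural model in which each construct correlation is either zero or bounded away from zero. The error is attained by fitting the structural model to split-sample PLS composites, even when no weighting method can guarantee a reliable composite. For arbitrarily correlated errors within blocks and sufficiently strong loadings, we obtain a sharp form of consistency at large.
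\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A reflexive path model relates latent constructs, each of which is seen only through a block of noisy indicators. Structural equation modeling (SEM) fits the implied covariance matrix, usually by maximum likelihood. Partial least squares (PLS) replaces each block by a weighted sum, called a composite. A principal argument for PLS has been that it copes with few observations and many indicators. That argument has been attacked (Goodhue et al., 2012; R\"onkk\"o and Evermann, 2013) and defended (Henseler et al., 2014), largely by simulation.

Cook and Forzani (2020) put the two-construct case on a statistical footing. They showed that the two schools estimate different correlations, and that these correlations merge when the indicators are abundant. They pointed out that PLS can still be computed when indicators outnumber observations, but left undecided whether it can help to estimate the correlation that SEM is after. Behind these matters lies a question that mentions neither method: how many observations does a path model need?

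We answer it for the normal model of Section~\ref{sec:model}. There the number of constructs is fixed, the error covariances are bounded, and each block has two halves with independent errors. A block with $p$ indicators, whose halves have loading vectors of squared length at least $h\ge1$, enters only through $\nu=p/h^2$. For two constructs whose correlation is bounded away from $0$ and $\pm1$, the number of observations necessary and sufficient to estimate its absolute value to within $\delta$ is of order
\begin{equation}\label{two}
\delta^{-2}+\min(\nu_1,\nu_2)+\{\max(\nu_1,\nu_2)/\delta\}^{2/3}.
\end{equation}
Thus the sample must be large enough to learn one block by itself. The other block can be much too large for that, because it borrows information from the first.

In a larger diagram the borrowing continues from construct to construct, with a multiplicative loss at each step. A sequence of PLS updates on separate parts of the sample carries it out. Our main result is that no procedure does better by more than a constant factor. When each construct correlation is either zero or bounded away from zero, this holds whatever structural restrictions are imposed and whatever parameter is wanted.

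\subsection{Earlier work}

Consistency at large (Hui and Wold, 1982) says that the bias of PLS disappears as the indicators become exhaustive. Dijkstra and Henseler (2015) corrected PLS for attenuation when the number of indicators is fixed, in the tradition of Spearman (1904). Cook and Forzani (2019) gave high-dimensional rates for PLS prediction, and Hasegawa et al.\ (2026) considered SEM with more indicators than observations. We know of no earlier minimax analysis of path parameters that tracks the numbers of indicators in this way.

Several ingredients have precedents outside path analysis. The threshold $n\asymp p/h^2$ for a single block is that of spiked covariance models (Baik et al., 2005; Onatski et al., 2013). For two correlated blocks with dimensions proportional to $n$, Keup and Zdeborov\'a (2024) and Du et al.\ (2026) studied optimal recovery of the loadings. We estimate the relations among the constructs, which turns out to be possible far below the point at which the loadings can be recovered. An analogous fact is known for explained variance in regression (Dicker, 2014; Kong and Valiant, 2018), and Kong and Valiant also use products of covariances from distinct observations. Multiplicative decay along paths is familiar from information percolation (Polyanskiy and Wu, 2020). Our lower bound concerns instead the Fisher information for a common parameter, and is proved by integrating by parts in a posterior distribution, in the manner of Stein (1981) and of the Dyson--Schwinger equations of random matrix theory (Guionnet, 2019).

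\subsection{Outline}

Section~\ref{sec:model} states the model and Section~\ref{sec:rule} the tracing rule. Section~\ref{sec:pls} gives the PLS estimator and Section~\ref{sec:limits} the matching lower bounds. Explicit sample sizes, including (\ref{two}), are derived in Section~\ref{sec:examples}. Correlated errors are treated in Section~\ref{sec:bias}, and Section~\ref{sec:debate} returns to the debate. Proofs are in the appendices.

\section{A reflexive path model}\label{sec:model}

There are $m\ge2$ constructs $\xi_1,\ldots,\xi_m$, jointly normal with mean $0$, variance $1$ and correlation matrix $\Phi$. Construct $v$ is reflected by $p_v\ge2$ indicators,
\begin{equation}\label{model}
X_v=\lambda_v\xi_v+\epsilon_v,\qquad \epsilon_v\sim N_{p_v}(0,\Psi_v),
\end{equation}
where $\epsilon_1,\ldots,\epsilon_m$ are independent of each other and of the constructs. We observe $N$ independent copies of $(X_1,\ldots,X_m)$. Unknown means would cost one observation, so we take them to be zero and use uncentered sample moments.

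Each block is divided in advance into \emph{halves} $X_{v1},X_{v2}$ of sizes $\lfloor p_v/2\rfloor$ and $\lceil p_v/2\rceil$, for instance the odd and even items. The vectors $\lambda_v$ and $\epsilon_v$ are divided in the same way. Fix $\kappa\ge1$ and numbers $h_v\ge1$, and assume:
\begin{enumerate}
\item[(A1)] $\Phi\succeq\kappa^{-1}I$ and $0\prec\Psi_v\preceq\kappa I$.
\item[(A2)] $\|\lambda_{v1}\|^2\ge h_v$ and $\|\lambda_{v2}\|^2\ge h_v$.
\item[(A3)] $\epsilon_{v1}$ and $\epsilon_{v2}$ are independent.
\end{enumerate}
The usual SEM assumption that $\Psi_v$ is diagonal implies (A3). Something of this kind is needed, since with unrestricted errors the correlation of two constructs is not identifiable (Cook and Forzani, 2020). Assumption (A2) covers everything from bounded signal, $h_v=1$, to abundance, $h_v\asymp p_v$. Let $\cP(\Phi)$ be the set of distributions that satisfy (\ref{model}) and (A1)--(A3) with construct correlation matrix $\Phi$.

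A \emph{structural model} is any set $\cM$ of correlation matrices satisfying (A1), and a \emph{parameter} is any real function $\psi$ on $\cM$. This includes path coefficients and indirect effects in recursive or non-recursive diagrams, once the orientation of the constructs is fixed. An estimator has \emph{accuracy} $\delta$ if it is within $\delta$ of $\psi(\Phi)$ with probability at least $9/10$, for every $\Phi\in\cM$ and every distribution in $\cP(\Phi)$. Let $\mathcal R_N$ be the infimum of the accuracies attainable with $N$ observations, and let $N^*(\delta)$ be the least sample size at which accuracy $\delta$ is attainable.

The \emph{reliability} of a composite $a^TX_v$ or $a^TX_{vj}$ is its squared correlation with $\xi_v$ in a new observation, the weights being held fixed. Constants $c,C,\delta_0$, and those implied by $\asymp$, are positive and depend only on $m$ and $\kappa$. In particular they do not depend on the $p_v$ or $h_v$.

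\section{A tracing rule}\label{sec:rule}

Let $n\ge1$ be a real number, to be thought of as the sample size up to a constant factor. Put
\[
\nu_v=p_v/h_v^2,\qquad \theta_v=\min(1,n/\nu_v).
\]
Call construct $v$ \emph{visible} if $\nu_v\le n$. In the manner of Wright's (1934) tracing rules, define
\begin{equation}\label{rule}
q_v=q_v(\Phi,n)=\max\ \prod_{i=1}^k\theta_{v_i}\,\Phi^2_{v_{i-1}v_i}.
\end{equation}
The maximum is over all sequences $v_0,v_1,\ldots,v_k=v$ of distinct constructs with $v_0$ visible. A visible construct has $q_v=1$, and we set every $q_v=0$ if no construct is visible. The $q_v$ are non-decreasing in $n$. Because no factor in (\ref{rule}) exceeds $1$,
\begin{equation}\label{bellman}
\theta_v\Phi_{uv}^2\,q_u\le q_v\quad\mbox{for all }u,v.
\end{equation}

\begin{definition}\label{def:close}
A correlation matrix $\Phi'$ is \emph{$n$-close} to $\Phi$ if there are real numbers $D_1,\ldots,D_m$ such that
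\begin{equation}\label{close}
|\Phi_{uv}-D_uD_v\Phi'_{uv}|\le(n\,q_uq_v)^{-1/2}\quad\mbox{for all }u,v,\mbox{ including }u=v.
\end{equation}
Here $q=q(\Phi,n)$, and the right side is infinite if $q_uq_v=0$.
\end{definition}

The $D_v$ allow for the unknown scales of the constructs. The diagonal cases of (\ref{close}) say that the scale of construct $v$ is known to within $1/(\sqrt n\,q_v)$. The next two sections show that (\ref{close}) describes what can be learned about $\Phi$.

\section{PLS}\label{sec:pls}

Divide the sample into $m+1$ folds of size $\lfloor N/(m+1)\rfloor$. A \emph{route} is a sequence of at most $m$ distinct halves, together with a choice between the two starting rules in step 1. Steps 1 and 2 are carried out for every route.
\begin{enumerate}
\item From fold 1, compute weights for the first half on the route. Use either its first principal component, or the leading singular vector of its sample cross-covariance with the other half of the same block.
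\item On fold $i\ge2$, evaluate the composite of the $(i-1)$th half on the route. Take as weights for the $i$th half the sample covariances of its indicators with this composite. The composite of the last half is called the composite of the route.
\item From the last fold, compute the sample correlation $r_{\sigma\sigma'}$ between the composites of each pair of routes $\sigma,\sigma'$ that end in different halves.
\item Let $v(\sigma)$ be the construct at which $\sigma$ ends. Choose $\hat\Phi\in\cM$ and real numbers $\hat d_\sigma$ to minimize, to within $N^{-1/2}$,
\[
\max_{\sigma,\sigma'}\big|r_{\sigma\sigma'}-\hat d_\sigma\hat d_{\sigma'}\hat\Phi_{v(\sigma)v(\sigma')}\big|,
\]
where the maximum is over the pairs in step 3.
\end{enumerate}
Step 2 is the Mode A update of PLS path modeling (Lohm\"oller, 1989), applied to fresh data. Step 4 is an SEM fit in which the composites serve as indicators. The procedure does not use the $h_v$, $\kappa$ or the maximizing sequences in (\ref{rule}).

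\begin{theorem}\label{thm:upper}
Let $\cM$ be any structural model, let $\Phi\in\cM$ and let $N\ge Cn$. Under every distribution in $\cP(\Phi)$, with probability at least $9/10$:
\begin{enumerate}
\item[(i)] each half of each block $v$ is the end of a route whose composite has reliability at least $c\,q_v(\Phi,n)$;
\item[(ii)] $\hat\Phi$ is $n$-close to $\Phi$.
\end{enumerate}
\end{theorem}

\section{Limits to any method}\label{sec:limits}

The analysis of this estimator uses only one route to each half, and only a few passes through the data. One might expect a method that uses the whole likelihood to do much better. It cannot.

\begin{theorem}\label{thm:lower}
Let $\Phi$ and $\Phi'$ satisfy (A1), and let $\Phi'$ be $n$-close to $\Phi$. For each $v$ with $nq_v^2<4$, if there are any, suppose that
\begin{equation}\label{compare}
\kappa^{-1}|\Phi_{uv}|\le|\Phi'_{uv}|\le\kappa|\Phi_{uv}|\quad\mbox{for all }u.
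\end{equation}
If $N\le n/C$, then every test of $\cP(\Phi)$ against $\cP(\Phi')$ errs with probability at least $2/5$ at some distribution. This remains true if it is known that every $\Psi_v=I$.
\end{theorem}

Following Donoho and Liu (1991), we express the consequence through a modulus of continuity,
\[
\omega_n=\sup\{|\psi(\Phi)-\psi(\Phi')|:\ \Phi,\Phi'\in\cM,\ \Phi'\mbox{ is $n$-close to }\Phi\}.
\]

\begin{Cor}\label{cor:minimax}
Suppose that, for each pair $u,v$, either $\Phi_{uv}=0$ throughout $\cM$ or $|\Phi_{uv}|\ge1/\kappa$ throughout $\cM$. Then for every parameter $\psi$,
\[
\mathcal R_N\le\omega_n\quad\mbox{if }N\ge Cn,\qquad\qquad \mathcal R_N\ge\omega_n/2\quad\mbox{if }N\le n/C.
\]
The upper bound is attained by $\psi(\hat\Phi)$.
\end{Cor}

Indeed, (\ref{compare}) is automatic under this hypothesis, and an estimator with accuracy less than $|\psi(\Phi)-\psi(\Phi')|/2$ would give a test that errs with probability at most $1/10$. The corollary reduces a problem with $\sum_vp_v$ unknown loadings and unknown error covariances to a perturbation problem for an $m\times m$ matrix.

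The weights cannot be improved either.

\begin{prop}\label{prop:weights}
Let $\Phi$ satisfy (A1) and let $N\le n/C$. For every method of computing weights for block $v$ from the data, there is a distribution in $\cP(\Phi)$ under which the expected reliability of the composite is at most $C\{q_v(\Phi,n)+1/n\}$.
\end{prop}

So $q_v$ has a direct meaning. Up to constants and the term $1/n$, it is the best reliability that can be guaranteed for a composite of block $v$.

\section{Sample sizes for some diagrams}\label{sec:examples}

Let $\cG$ be a graph on the constructs, whose edges are the pairs known to be substantially correlated. Let $\cM_\cG$ consist of all $\Phi$ that satisfy (A1) and have $|\Phi_{uv}|\ge1/\kappa$ on the edges, the other correlations being free. In this section and the next we take $\kappa\ge4m$. Define $q_v^\cG(n)$ by (\ref{rule}) with $\Phi_{uv}^2$ replaced by $1$ on the edges and by $0$ elsewhere, and put
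\[
n_{st}(\delta)=\min\big\{n\ge1:\ \sqrt n\,\min\{q_s^\cG(n),q_t^\cG(n)\}\ge1/\delta\big\}.
\]

\begin{prop}\label{prop:cor}
If $\{s,t\}$ is an edge of $\cG$ and $\delta\le\delta_0$, then the sample size for estimating $|\cor(\xi_s,\xi_t)|$ in $\cM_\cG$ is $N^*(\delta)\asymp n_{st}(\delta)$.
\end{prop}

\paragraph{Two constructs.} The condition defining $n_{12}$ is that $n\ge\min(\nu_1,\nu_2)$ and $\sqrt n\min(\theta_1,\theta_2)\ge1/\delta$. This gives (\ref{two}). If $\nu_1$ is bounded and $\nu_2^{2/3}\ll N\ll\nu_2$, the correlation is estimated consistently, although the best guaranteed reliability for block 2 tends to zero.

\paragraph{A chain.} Let $\cG$ be a chain of $k+1$ constructs, where the first has $\nu_1\le\kappa$ and the others have a common value $\nu$. For the correlation at the far end,
\[
N^*(\delta)\asymp\delta^{-2}+(\nu^k/\delta)^{2/(2k+1)}.
\]
The exponent records the distance to the nearest well-measured construct.

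\paragraph{Mediation.} Take three mutually correlated constructs with $\nu_1,\nu_3\le\kappa$. By Proposition~\ref{prop:cor}, estimating $|\Phi_{12}|$ takes on the order of $\delta^{-2}+(\nu_2/\delta)^{2/3}$ observations. A structural restriction changes the exponent.

\begin{prop}\label{prop:med}
In this example, impose the diagram $\xi_1\to\xi_2\to\xi_3$, so that $\Phi_{13}=\Phi_{12}\Phi_{23}$. Then for $\delta\le\delta_0$ the sample size for estimating $|\Phi_{12}|$ is $N^*(\delta)\asymp\delta^{-2}+\nu_2^{1/2}/\delta$.
\end{prop}

\section{Bias and consistency at large}\label{sec:bias}

Now drop (A3), so that the errors within a block may be correlated in any way compatible with (A1). Cook and Forzani (2020) showed that the PLS target $\cor\{E(\xi_s\mid X_s),E(\xi_t\mid X_t)\}$ approaches $\cor(\xi_s,\xi_t)$ as the loadings grow. That is a statement about populations. The following result says when the two correlations can be estimated.

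\begin{prop}\label{prop:large}
Consider $\cM_\cG$ under (A1) and (A2) only, with every $h_v\ge C$. Let $\{s,t\}$ be an edge of $\cG$ and let $h=\min(h_s,h_t)$.
\begin{enumerate}
\item[(i)] If $C/h\le\delta\le\delta_0$, then $N^*(\delta)\asymp n_{st}(\delta)$, both for $|\cor(\xi_s,\xi_t)|$ and for $|\cor\{E(\xi_s\mid X_s),E(\xi_t\mid X_t)\}|$.
\item[(ii)] If $\delta\le c/h$, then no sample size gives accuracy $\delta$ for $|\cor(\xi_s,\xi_t)|$.
\end{enumerate}
\end{prop}

With strong loadings, correlated errors therefore impose a floor of order $1/h$ on the accuracy for $|\cor(\xi_s,\xi_t)|$. Above the floor they cost only a constant factor in sample size.

\section{The debate revisited}\label{sec:debate}

\paragraph{Can PLS serve SEM?} In the present model it can. PLS supplies the composites, the SEM assumption (A3) corrects their attenuation, and the combination is rate-optimal for the SEM parameters.

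\paragraph{What is a small sample?} The relevant comparison is of $N$ with $p_v/h_v^2$, not with $p_v$. When every construct is visible, the construct correlations are estimated at the rate $N^{-1/2}$, however many indicators there are. Otherwise the answer depends on the position of a construct in the diagram, so no rule based on counting indicators or arrows alone can be right.

\paragraph{Does a larger network help?} Henseler et al.\ (2014) argued that PLS should be judged within a network of related constructs. The tracing rule quantifies the gain. Two isolated constructs with $\nu_1=\nu_2=\nu$ require on the order of $\nu$ observations at fixed accuracy. Adding one well-measured construct that is correlated with both reduces this to $\nu^{2/3}$.

\paragraph{What is not claimed.} The optimality belongs to the split-sample procedure of Section~\ref{sec:pls}. We have not analyzed the customary PLS iteration, which reuses its data. The lower bounds are worst cases over the loadings, so prior knowledge of good weights, such as unit weights, can circumvent them. Finally, the proofs use normality, and we have not tried to control the growth of the constants with $m$.

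\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{The PLS composites}

Let $k$ be the fold size, with $k\ge C'n$ for a large constant $C'$. ``With high probability'' means with probability at least any prescribed number less than one, on which the constants may depend. The number of such events used depends only on $m$. We use standard bounds for chi-squared variables and normal random matrices (Vershynin, 2018, Chapters 2--4).

Fix a half of block $v$. Write $\lambda$ for its loadings, $H=\|\lambda\|^2\ge h_v$, and $X$ for its data matrix on the current fold, with one row per observation. Weights $a$ give reliability at least
\begin{equation}\label{rel}
\{1+\kappa\|a\|^2/(a^T\lambda)^2\}^{-1}.
\end{equation}

\begin{lemma}\label{lem:start}
There is a constant $H_0$ such that the following hold with high probability when $v$ is visible.
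(a) If $H\ge H_0$, the first principal component of the half has reliability at least $c$. This does not require (A3).
(b) If both halves have $H<H_0$ and (A3) holds, the leading singular vectors of their sample cross-covariance give reliabilities at least $c$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:start}}
(a) Let $z=X\lambda/\sqrt H$, and let $Q$ be the projection orthogonal to $\lambda$. Then $XX^T=zz^T+XQX^T$. The rows of $XQ$ are independent and normal, with covariance at most $\kappa I$ and trace $t_0\le\kappa p_v$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^k$ gives, with high probability,
\[
\|XQX^T-t_0I\|\le C(\sqrt{p_vk}+k),\qquad \|z\|^2\ge kH/2.
\]
Since $p_v\le nH^2$, the first quantity is at most $\|z\|^2/4$ when $H_0$ and $C'$ are large. The leading unit eigenvector $y$ of $XX^T$ then has $(y^Tz)^2\ge\|z\|^2/2$. The principal component weights $a=X^Ty$ satisfy
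\[
(a^T\lambda)^2=H(y^Tz)^2\ge H\|z\|^2/2,\qquad \|a\|^2\le\tfrac54\|z\|^2+\kappa p_v .
\]
So $\|a\|^2/(a^T\lambda)^2\le5/(2H)+4\kappa p_v/(kH^2)\le C$, and (\ref{rel}) applies.

(b) Now $p_v\le nH_0^2$ and $\var(X_v)\preceq(2H_0+\kappa)I$. For large $C'$, the sample cross-covariance is with high probability within $0.1$ of $\lambda_{v1}\lambda_{v2}^T$ in operator norm. Its leading unit singular vectors then satisfy $(a_1^T\lambda_{v1})(a_2^T\lambda_{v2})\ge\|\lambda_{v1}\|\|\lambda_{v2}\|-0.2$. Hence $|a_j^T\lambda_{vj}|\ge0.8$.
\end{proofof}

\begin{lemma}\label{lem:relay}
Consider a composite with fixed weights and variance $1$. Let $\pi\ne0$ be its correlation with $\xi_v$, let $\phi$ be its vector of covariances with the errors of the half, and suppose that $\|\phi\|\le|\pi|\sqrt H/2$. Let $y\in\mathbb R^k$ hold its values on the fold, and put $a=X^Ty/\|y\|$. Then $a=f+e$, where $e$ is normal with mean $0$ and covariance at most $\kappa I$, and with high probability
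\begin{equation}\label{relay}
|a^T\lambda|\ge c\sqrt k\,|\pi|H,\qquad \|f\|\le C|a^T\lambda|/\sqrt H .
\end{equation}
With high probability the weights $a$ give reliability at least $c\,\pi^2\theta_v$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:relay}}
Regressing the indicators on the composite gives $a=\|y\|(\pi\lambda+\phi)+\tilde e$. Here $\tilde e$ is centered normal and independent of $y$, and its covariance is at most that of the half. Put $e=Q\tilde e$, so that $\var(e)\preceq\kappa I$ and $f=(a^T\lambda)\lambda/H+\|y\|Q\phi$.

Given $y$, the variable $a^T\lambda$ is normal, with mean at least $\|y\||\pi|H/2$ in absolute value. Any normal variable $Z$ with nonzero mean satisfies $\Pr(|Z|\le b|EZ|)\le Cb$ for $b\le1/2$. Since $\|y\|\asymp\sqrt k$ with high probability, both parts of (\ref{relay}) follow. Also $\|e\|^2\le Cp_v$ with high probability, so
\[
\|a\|^2/(a^T\lambda)^2\le C/H+Cp_v/(k\pi^2H^2)\le C/(\pi^2\theta_v).
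\]
Now use (\ref{rel}).
\end{proofof}

\begin{proofof}{Theorem \ref{thm:upper}}
Constructs with $q_v=0$ impose no requirement. For any other $v$, take a maximizing sequence in (\ref{rule}). Lemma~\ref{lem:start} gives a composite of reliability at least $c$ for one half of its first construct. Proceed from there through one half of each later construct, ending in the desired half of $v$. If the sequence consists of $v$ alone, pass to its other half if necessary. At each step $\phi=0$, and $\pi^2$ is the previous reliability times the squared correlation of the two constructs. Lemma~\ref{lem:relay}, applied conditionally on the earlier folds, proves (i).

Let $d_\sigma$ be the correlation of the composite of $\sigma$ with $\xi_{v(\sigma)}$. Routes ending in different halves have independent errors, so their population correlation is $d_\sigma d_{\sigma'}\Phi_{v(\sigma)v(\sigma')}$. With high probability all the $r_{\sigma\sigma'}$ are within $C/\sqrt k$ of these values, and then so are the fitted values in step 4.

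For the route in (i) that ends in half $j$ of block $v$, put $D_{vj}=\hat d_\sigma/d_\sigma$. Divide the fitting errors by $|d_\sigma d_{\sigma'}|\ge c\sqrt{q_uq_v}$. For large $C'$ this gives
\[
|\Phi_{uv}-D_{ui}D_{vj}\hat\Phi_{uv}|\le(nq_uq_v)^{-1/2}\quad\mbox{whenever }(u,i)\ne(v,j).
\]
If $D_{v1}$ and $D_{v2}$ have the same sign, let $D_v$ be their geometric mean with that sign. Otherwise let $D_v=0$. In both cases $D_v$ lies between $D_{v1}$ and $D_{v2}$, so (\ref{close}) follows for $u\ne v$ by taking convex combinations. It holds for $u=v$ because $|1-D_v^2|\le|1-D_{v1}D_{v2}|$.
\end{proofof}

\section{An information bound}\label{app:info}

For the lower bounds we reveal the scores of the visible constructs and draw the other loadings at random. The difficulty is that the resulting mixtures can be far from any pure-noise distribution. We therefore bound their Fisher information directly.

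Partition $\{1,\ldots,m\}$ into $O$ and $U$. Let $\Sigma$ be an $m\times m$ covariance matrix with eigenvalues in $[1/K_0,K_0]$. In this appendix $\xi$ is an $N\times m$ matrix with independent $N(0,\Sigma)$ rows, $\zeta=\xi\Sigma^{-1}$, and $\xi_v,\zeta_v\in\mathbb R^N$ are their columns. For $v\in U$ let
\[
X_v=\xi_v\lambda_v^T+E_v,\qquad \lambda_v\sim N(0,\gamma_vI_{p_v}),\qquad \gamma_v=g_v/p_v ,
\]
where $E_v$ has independent standard normal entries, and $\xi$, the $\lambda_v$ and the $E_v$ are independent. Assume that $g_v\ge1$ and
\[
Ng_v^2/p_v=\tau^2\theta_v,\qquad 0<\theta_v\le1 .
\]
The data $\cD$ consist of $\xi_v$ for $v\in O$ and $X_v$ for $v\in U$. Write $\langle\cdot\rangle=E(\cdot\mid\cD)$. Constants here depend only on $m$ and $K_0$.

\begin{lemma}\label{lem:info}
Let $w_1,\ldots,w_m\in(0,1]$ satisfy $w_v=1$ for $v\in O$ and
\begin{equation}\label{weights}
\sqrt{\theta_v}\,|\Sigma_{uv}|\,w_u\le K_0w_v\quad\mbox{for all $v\in U$ and all $u$}.
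\end{equation}
There is a constant $\tau_0>0$ such that, if $0<\tau\le\tau_0$:
\begin{enumerate}
\item[(a)] $\sd\langle\zeta_u^T\zeta_v\rangle\le C(\sqrt N\,w_uw_v+\tau)$ for all $u,v$;
\item[(b)] $E(a^T\lambda_v)^2\le C\tau^2(w_v^2+1/N)$ for $v\in U$ and every $\cD$-measurable unit vector $a$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:info}}
The case $U=\emptyset$ is immediate. Otherwise we compare the posterior distribution of the unobserved scores with a normal distribution. The discrepancy is governed by finitely many quadratic forms, whose posterior means satisfy a contracting system of inequalities.

\medskip\noindent\emph{Step 1: orders of magnitude.}
Write $Y=O_*(b)$ if $(E\|Y\|^j)^{1/j}\le C_jb$ for every $j\ge1$, where $\|\cdot\|$ is the operator norm. All our variables are functions of one standard normal vector $Z$, formed from $\xi\Sigma^{-1/2}$, the $\lambda_v/\sqrt{\gamma_v}$ and the $E_v$. Say that a random matrix $A$ \emph{has order} $b$ if it is locally Lipschitz in $Z$ and
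\[
A=O_*(b),\qquad \sup_{\|e\|=1}\|\partial_eA\|_F=O_*(b/\sqrt N),
\]
where $\partial_e$ is the derivative in direction $e$. Vectors and scalars count as matrices. For example, $\xi_v/\sqrt N$ has order $1$. Orders add under sums and multiply under products.

The Gaussian Poincar\'e inequality $\|Y-EY\|_{L^j}\le C_j\|\nabla Y\|_{L^j}$ (Pisier, 1986) shows that a scalar $Y$ and an $N\times N$ matrix $A$ of order $b$ satisfy
\begin{equation}\label{poincare}
Y-EY=O_*(b/\sqrt N),\qquad \tr A-E\,\tr A=O_*(b).
\end{equation}

Fix $v\in U$ and drop the subscript. Put $\eta=\tau\sqrt\theta=g\sqrt{N/p}\le1$ and $M=\gamma(XX^T-pI)$. We have
\[
XX^T-pI=(EE^T-pI)+\|\lambda\|^2\xi\xi^T+\xi(E\lambda)^T+(E\lambda)\xi^T,
\]
where $E$ denotes the noise matrix. The first term is $O_*(\sqrt{Np})$ and the others are $O_*(gN)$, with $gN\le\sqrt{Np}$. Thus $M=O_*(\eta)$. The standard tail bounds for these terms also give a constant $K_1$ with $\Pr(\|M\|>K_1\eta)\le Ce^{-N}$. Next,
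\[
(\partial X)X^T=(\partial\xi)(X\lambda)^T+(\xi\,\partial\lambda^T+\partial E)X^T .
\]
Here $X\lambda=O_*(g\sqrt N)=O_*(\sqrt p)$, $\|\partial\lambda\|\le\sqrt\gamma$, $\sqrt\gamma\,\xi=O_*(1)$ and $X=O_*(\sqrt p)$. So $\|\partial M\|_F=O_*(\gamma\sqrt p)=O_*(\eta/\sqrt N)$, uniformly in the direction, and $M$ has order $\eta$.

Let $\bar M$ be $M$ with its eigenvalues clipped to $[-K_1\eta,K_1\eta]$. Clipping is a projection onto a convex set in Frobenius norm, so $\bar M$ also has order $\eta$. By the tail bound, $M-\bar M=O_*(\tau/N)$.

\medskip\noindent\emph{Step 2: the likelihood of one block.}
Given $\xi=\xi_v$, the columns of $X$ are independent $N(0,I+\gamma\xi\xi^T)$. With $\alpha=(1+\gamma\|\xi\|^2)^{-1}$, the log likelihood of $\xi$, up to a constant, and its gradient are
\[
\ell=\tfrac p2\log\alpha+\tfrac12\gamma\alpha\,\xi^TXX^T\xi,\qquad
\nabla\ell=\alpha M\xi-\gamma\alpha^2(\xi^TM\xi+g\|\xi\|^2)\,\xi .
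\]
Put $S_1=\theta\|\xi\|^2/N$ and $S_2=\theta\,\xi^T\bar M\xi/N$. Both have order $\theta$. Since $\gamma=\tau^2\theta/(Ng)$,
\[
\nabla\ell=\alpha\bar M\xi+\beta\xi+O_*(\tau/\sqrt N),\qquad
\alpha=(1+\tau^2S_1/g)^{-1},\quad \beta=-\tau^2\alpha^2(S_1+S_2/g).
\]
Let $\bar\alpha,\bar\beta$ be the values of $\alpha,\beta$ at $(ES_1,ES_2)$, and put $B_v=\bar\alpha\bar M+\bar\beta I$. This matrix is $\cD$-measurable and has order $\tau\sqrt{\theta_v}$, and $\|B_v\|\le C\tau\sqrt{\theta_v}$ always.

On $S_1\ge0$, the first and second derivatives of $\alpha$ and $\beta$ are bounded by $C\tau^2(1+S_1+|S_2|)$. By (\ref{poincare}), $\tilde S_{vi}=S_{vi}-ES_{vi}=O_*(N^{-1/2})$. Taylor's theorem therefore gives
\begin{equation}\label{rho}
\rho_v:=\nabla\ell_v-B_v\xi_v=\tau^2\sum_{i=1}^2\tilde S_{vi}A_{vi}\xi_v+O_*(\tau/\sqrt N).
\end{equation}
Each $A_{vi}$ is a combination of $\bar M_v$ and $I$ with bounded nonrandom coefficients. In particular $\rho_v=O_*(\tau)$.

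\medskip\noindent\emph{Step 3: the normal approximation.}
Stack the columns indexed by $U$ into vectors $\xi_U$, $\zeta_U$ and $\rho$. Given the columns in $O$, we have $\xi_U\sim N(\mu,\bOm)$, where
\[
\bOm=\Omega\otimes I_N,\qquad \Omega=\Sigma_{UU}-\Sigma_{UO}\Sigma_{OO}^{-1}\Sigma_{OU},\qquad
\mu_v=\sum_{o\in O}(\Sigma_{OO}^{-1}\Sigma_{Ov})_o\,\xi_o .
\]
Also $\zeta_U=\bOm^{-1}(\xi_U-\mu)$. Condition (\ref{weights}) gives $\sqrt{\theta_v}\|\Sigma_{Ov}\|\le Cw_v$. Hence, for $u,v\in U$,
\begin{equation}\label{weights2}
\sqrt{\theta_v}\,|\Omega_{uv}|\,w_u\le Cw_v,\qquad \sqrt{\theta_v}\,\mu_v/\sqrt N\mbox{ has order }w_v .
\end{equation}

Let $B$ and $W$ be block diagonal with blocks $B_v$ and $w_vI_N$. By (\ref{weights2}), both $B\bOm$ and $W^{-1}B\bOm W$ have order $\tau$, and their norms never exceed $1/2$ if $\tau_0$ is small. Put $G=(I-B\bOm)^{-1}$. Then both $G$ and $W^{-1}GW$ have order $1$, so the block $G_{uv}$ has order $\min(1,w_u/w_v)$. Define
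\[
R=(\bOm^{-1}-B)^{-1}=\bOm G,\qquad \bar\xi=R\bOm^{-1}\mu .
\]
The gradient of the log posterior density of $\xi_U$ is then exactly
\begin{equation}\label{post}
-R^{-1}(\xi_U-\bar\xi)+\rho .
\end{equation}

By a \emph{form} we mean a function $L=\bar L+J(\xi_U-\bar\xi)$ with $\bar L$ and $J$ both $\cD$-measurable. Let $\cL$ be the finite set of forms
\[
\zeta_u\ \ (1\le u\le m),\qquad \sqrt{\theta_u}\,\xi_u\ \ (u\in U),\qquad \sqrt{\theta_u}\,\bar M_u\xi_u\ \ (u\in U),
\]
and give each the weight $w_L=w_u$. For $L\in\cL$, both $L/\sqrt N$ and $J$ have order $1$. Writing $(JR)_v$ for the $v$th block of columns, we claim that
\begin{equation}\label{graded}
\bar L/\sqrt N\mbox{ has order }w_L,\qquad (JR)_v\mbox{ has order }\pi_{Lv}:=\min(1,w_L/w_v).
\end{equation}
For $u\in O$ this is clear because $w_u=1$. For $\zeta_u$ with $u\in U$, we have $(JR)_v=G_{uv}$ and $\bar L=(GB\mu)_u$, and $B_v\mu_v/\sqrt N$ has order $w_v$ by (\ref{weights2}). The remaining cases follow from this one, from (\ref{weights2}) and from $\xi_u=\mu_u+\sum_{v\in U}\Omega_{uv}\zeta_v$. Note also that $w_L\le\pi_{Lv}$.

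\medskip\noindent\emph{Step 4: integration by parts.}
For any two forms $L,L'$ of the same dimension, consider the vector field $F=R(J^TL'+J'^T\bar L)$ on the space of $\xi_U$. It satisfies
\[
(\xi_U-\bar\xi)^TR^{-1}F=L^TL'-\bar L^T\bar L',\qquad \mathrm{div}\,F=\tr(J'RJ^T).
\]
For fixed data each $\ell_v$ is bounded above, so the posterior density has normal tails and we may integrate by parts. Using (\ref{post}),
\begin{equation}\label{stein}
\langle L^TL'\rangle=\bar L^T\bar L'+\tr(J'RJ^T)+\big\langle(L'^TJR+\bar L^TJ'R)\rho\big\rangle .
\end{equation}

\medskip\noindent\emph{Step 5: proof of (a).}
Take $L,L'\in\cL$. We bound the standard deviations of the three terms in (\ref{stein}). By (\ref{poincare}) and (\ref{graded}), that of the first is at most $C\sqrt N\,w_Lw_{L'}$. The matrix $R-\bOm$ has order $\tau$, and each of $J,J'$ is either nonrandom or of order $\tau$. So by (\ref{poincare}) the standard deviation of the second is at most $C\tau$.

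By (\ref{rho}), the third term is
\[
\tau^2\sum_{v,i}\langle\tilde S_{vi}T_{vi}\rangle+O_*(\tau),\qquad
T_{vi}=\{L'^T(JR)_v+\bar L^T(J'R)_v\}A_{vi}\xi_v .
\]
Since $T_{vi}/N$ has order $1$, we have $\tilde S_{vi}(T_{vi}-ET_{vi})=O_*(1)$. The standard deviation of the third term is therefore at most
\begin{equation}\label{third}
C\tau+\tau^2\sum_{v,i}|ET_{vi}|\ \sd\langle S_{vi}\rangle .
\end{equation}
We next show that
\begin{equation}\label{mean}
|ET_{vi}|\le C(N\pi_{Lv}\pi_{L'v}+\sqrt N).
\end{equation}
The part of $T_{vi}$ containing $\bar L$ is $O_*(Nw_L\pi_{L'v})$, which suffices. The other part is $L'^TL''$, where $L''=(JR)_vA_{vi}\xi_v$ is again a form. Apply (\ref{stein}) to the pair $L'',L'$. The first term is $O_*(N\pi_{Lv}w_{L'})$. The second is
\[
\tr\{(J'R)_vA_{vi}(JR)_v^T\}=O_*(N\pi_{Lv}\pi_{L'v}).
\]
The third is $O_*(\sqrt N)$ because $\rho=O_*(\tau)$. Taking expectations proves (\ref{mean}).

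Now define the finite number
\[
t=\max_{L,L'\in\cL}\ \frac{\sd\langle L^TL'\rangle}{\sqrt N\,w_Lw_{L'}+\tau}.
\]
Each $NS_{vi}$ is the inner product of two members of $\cL$ of weight $w_v$, so
\[
N\pi_{Lv}\pi_{L'v}\,\sd\langle S_{vi}\rangle\le t\,\pi_{Lv}\pi_{L'v}(\sqrt N\,w_v^2+\tau)\le t(\sqrt N\,w_Lw_{L'}+\tau).
\]
Also $\sqrt N\,\sd\langle S_{vi}\rangle\le C$. Substituting these bounds and (\ref{mean}) into (\ref{third}), and adding the first two terms, gives $t\le C+C\tau^2t$. For small $\tau_0$ it follows that $t\le2C$, which proves (a).

\medskip\noindent\emph{Step 6: proof of (b).}
Again drop the subscript $v$. Given $\cD$ and all the scores, $\lambda\sim N(\gamma\alpha X^T\xi,\gamma\alpha I)$. Let $L$ be the scalar form $(\theta/p)^{1/2}(Xa)^T\xi$. Since $\alpha\le1$, $\gamma\le\tau^2/N$ and $\gamma^2p/\theta=\tau^2/N$,
\[
E(a^T\lambda)^2\le(\tau^2/N)(1+EL^2).
\]
As $Xa=O_*(\sqrt p)$, we have $J=O_*(1)$, and (\ref{graded}) gives $\bar L=O_*(\sqrt N\,w_v)$. Use (\ref{stein}) with $L'=L$, together with $\rho=O_*(\tau)$, to get
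\[
EL^2\le C(Nw_v^2+1)+C(EL^2)^{1/2}.
\]
Hence $EL^2\le C(Nw_v^2+1)$, which proves (b).
\end{proofof}

\section{Remaining proofs}

\begin{proofof}{Theorem \ref{thm:lower}}
Call $v$ \emph{faint} if $nq_v^2<4$. We first make the scales in (\ref{close}) bounded. If $v$ is not faint, then $1/2\le D_v^2\le3/2$. If $v$ is faint, replace $D_v$ by a nearest number with absolute value in $[1/(3\kappa),3\kappa]$. Put $D=\mathrm{diag}(D_v)$ and $\Delta=D\Phi'D-\Phi$. Then
\begin{equation}\label{Delta}
|\Delta_{uv}|\le C\min\{1,(nq_uq_v)^{-1/2}\}.
\end{equation}
The bound $C$ is clear, and it suffices when $u$ and $v$ are both faint. Suppose that $u$ is not faint and that $D_v$ was changed. By (\ref{compare}), the original left side of (\ref{close}) was at least $|\Phi_{uv}|/2$, and the new one is at most $C|\Phi_{uv}|$. This proves (\ref{Delta}).

Let $O$ be the set of visible constructs and $U$ its complement. For $0\le t\le1$, the eigenvalues of $\Sigma_t=\Phi+t\Delta$ lie in $[c,C]$. Take $w_v=\max(\sqrt{q_v},w_0)$ with $0<w_0\le1$. We check (\ref{weights}) for $\Sigma_t$. It holds for $\Phi$ by (\ref{bellman}). It holds for $\Delta$ when $v$ is faint, since then $|\Delta_{uv}|\le C|\Phi_{uv}|$. When $v$ is not faint, (\ref{Delta}) gives
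\[
|\Delta_{uv}|\sqrt{q_u}\le C(nq_v)^{-1/2}\le C\sqrt{q_v},\qquad |\Delta_{uv}|w_0\le Cw_0 .
\]
So (\ref{weights}) holds with a constant $K_0$ that does not depend on $t$ or $w_0$.

Let $P_t$ be the law of $\cD$ in Lemma~\ref{lem:info} with $\Sigma=\Sigma_t$ and $g_v=Kh_v$, where $K$ is a large constant. Then $\tau^2=K^2N/n$. The score of $P_t$ with respect to $t$ is
\[
\tfrac12\sum_{u,v}\Delta_{uv}\big(\langle\zeta_u^T\zeta_v\rangle-E\,\zeta_u^T\zeta_v\big).
\]
The total variation distance between $P_0$ and $P_1$ is at most half the integral over $t$ of the mean absolute score. Apply Lemma~\ref{lem:info}(a), let $w_0\to0$ and use (\ref{Delta}):
\begin{equation}\label{tv}
\mathrm{TV}(P_0,P_1)\le C\sum_{u,v}|\Delta_{uv}|(\sqrt{Nq_uq_v}+\tau)\le C\tau .
\end{equation}

For $v\in O$, fix loadings with $\|\lambda_{vj}\|^2=Kh_v$ and generate $X_v$ from $\xi_v$ with standard normal errors. This is the same randomization for both values of $t$, so (\ref{tv}) also holds for the laws of the indicators.

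Given the loadings, the law at $t=0$ follows (\ref{model}) with correlation matrix $\Phi$ and loadings $\lambda_v$. The law at $t=1$ follows it with correlation matrix $\Phi'$ and loadings $D_v\lambda_v$. In both cases $\Psi_v=I$. Each half has at least $p_v/3$ indicators, and $\Pr(\chi^2_j\le bj)\le C\sqrt b$ for all $j\ge1$. We can therefore fix $K$ so that both sets of loadings satisfy (A2) with probability at least $0.95$.

Finally, take $N/n$ so small that $\tau\le\tau_0$ and the bound in (\ref{tv}) is at most $0.05$. The two worst-case error probabilities of any test then add to at least $0.85$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:weights}}
There is nothing to prove if $v$ is visible. Otherwise use the preceding mixture at $t=0$, and condition on the errors of the visible blocks so that the weights become $\cD$-measurable. With $\Psi_v=I$, unit-length weights $a$ give reliability at most $(a^T\lambda_v)^2$. By Lemma~\ref{lem:info}(b), its mean is at most $C\tau^2(q_v+1/N)\le C(q_v+1/n)$. Conditioning on (A2) increases this by a factor of at most $1/0.95$, so some admissible loadings satisfy the stated bound.
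\end{proofof}

\begin{proofof}{Proposition \ref{prop:cor}}
Suppose that $\hat\Phi$ is $n$-close to $\Phi$. Since $|D_sD_t|$ lies between $D_s^2$ and $D_t^2$,
\[
\big||\Phi_{st}|-|\hat\Phi_{st}|\big|\le|\Phi_{st}-D_sD_t\hat\Phi_{st}|+\big|1-|D_sD_t|\big|\le\frac2{\sqrt n\min(q_s,q_t)} .
\]
On $\cM_\cG$ we have $q_v\ge\kappa^{-2m}q_v^\cG$. The upper bound follows from Theorem~\ref{thm:upper} and the monotonicity of $q^\cG_v$, with $n$ a large constant multiple of $n_{st}(\delta)$.

For the lower bound let $\Phi=I+A/(2m)$, where $A$ is the adjacency matrix of $\cG$. Then $q_v(\Phi,n)\le q_v^\cG(n)$. For $0<b\le1$, obtain $\Phi'$ by dividing the off-diagonal entries in row and column $s$ by $\sqrt{1+b}$. Both matrices lie in $\cM_\cG$ and satisfy (\ref{compare}), and
\begin{equation}\label{gap}
\Phi_{st}-\Phi'_{st}\ge b/(8m).
\end{equation}
Taking $D_s=\sqrt{1+b}$ and the other $D_v=1$ shows that $\Phi'$ is $n$-close to $\Phi$ if $b\sqrt n\,q_s^\cG(n)\le1$.

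Put $b=20m\delta$ and $n=n_{st}(\delta)/(800m^2)$. For small $\delta_0$ we have $b\le1$ and $n\ge1$, because $n_{st}(\delta)\ge\delta^{-2}$. The inequality defining $n_{st}$ fails at $n_{st}(\delta)/2$, say for $s$. By monotonicity $\sqrt n\,q_s^\cG(n)\le1/(20m\delta)$, as required. The gap (\ref{gap}) exceeds $2\delta$, so Theorem~\ref{thm:lower} gives $N^*(\delta)>n/C$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:med}}
For $n\ge\kappa$ we have $q_1=q_3=1$ and $q_2\asymp\theta_2$. If $\Gamma=D\hat\Phi D$ is as in (\ref{close}), then $\Gamma_{11},\Gamma_{12},\Gamma_{13},\Gamma_{23}$ are within $C(n\theta_2)^{-1/2}$ of the corresponding entries of $\Phi$, which are bounded away from zero. When this error is small, the structural restriction gives
\[
\hat\Phi_{12}^2=\frac{\Gamma_{12}\Gamma_{13}}{\Gamma_{11}\Gamma_{23}} .
\]
Hence $\omega_n\le C(n\theta_2)^{-1/2}$.

Conversely, take $\Phi_{12}=\Phi_{23}=1/2$, $\Phi'_{12}=(1+b)/2$ and $\Phi'_{23}=1/\{2(1+b)\}$, with $b=c\min\{1,(n\theta_2)^{-1/2}\}$. Then $\Phi'$ is $n$-close to $\Phi$ with $D=I$, so $\omega_n\ge b/2$. Finally, $n\theta_2\ge\delta^{-2}$ if and only if $n\ge\max(\delta^{-2},\nu_2^{1/2}/\delta)$. Apply Corollary~\ref{cor:minimax}.
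\end{proofof}

\begin{proofof}{Proposition \ref{prop:large}}
(i) Consider first $|\Phi_{st}|$. The lower bound follows from Proposition~\ref{prop:cor}, since the model has been enlarged.

For the upper bound, let $N\ge Cn$ and write $q_v=q_v^\cG(n)$. Construct a composite for each of the four halves of $s$ and $t$, using four disjoint parts of the sample. For a half of $v\in\{s,t\}$, follow a maximizing sequence for $q_v$, starting from a principal component and continuing as in step 2 of Section~\ref{sec:pls}. These updates pass between different blocks, so $\phi=0$.

If $v$ is itself visible, start instead from the principal component of the half and update that same half once. Here $\|\phi\|\le\sqrt\kappa$ and $\pi^2\ge c$, so Lemma~\ref{lem:relay} applies because $h_v$ is large. In every case, with high probability, the last update has $\pi^2\ge cq_v/\theta_v$ and the reliability is at least $cq_v$.

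Let $a_j=f_j+e_j$, $j=1,2$, be the resulting weights for $v$, and let $\Psi_{12}=\cov(\epsilon_{v1},\epsilon_{v2})$. The two composites have covariance $(a_1^T\lambda_{v1})(a_2^T\lambda_{v2})+a_1^T\Psi_{12}a_2$. Their weights come from independent data. Markov's inequality therefore gives, with high probability,
\[
|a_1^T\Psi_{12}a_2|\le C(\|f_1\|\|f_2\|+\|f_1\|+\|f_2\|+\sqrt{p_v}).
\]
By (\ref{relay}) and $\theta_v\le h_v\sqrt{n/p_v}$,
\[
\frac{|a_1^T\Psi_{12}a_2|}{|(a_1^T\lambda_{v1})(a_2^T\lambda_{v2})|}
\le C\Big(\frac1{h_v}+\frac1{\sqrt{nq_v}}+\frac{\theta_v\sqrt{p_v}}{nq_vh_v^2}\Big)
\le C\Big(\frac1{h_v}+\frac1{\sqrt n\,q_v}\Big).
\]

On a fifth part of the sample, compute the sample correlations $r$ of the composites and form Spearman's ratio. Canceling the correlations of the composites with their constructs gives, with high probability,
\[
\frac{r_{s1,t1}\,r_{s2,t2}}{r_{s1,s2}\,r_{t1,t2}}=\frac{(\Phi_{st}+b_1)(\Phi_{st}+b_2)}{(1+b_3)(1+b_4)},\qquad
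|b_i|\le b:=\frac Ch+\frac C{\sqrt n\min(q_s,q_t)} .
\]
When $b\le1/2$, the square root of the absolute value of this ratio is within $Cb$ of $|\Phi_{st}|$. This is at most $\delta$ if $\delta h$ is large enough and $n$ is a large enough multiple of $n_{st}(\delta)$.

For the second target, Cook and Forzani (2020, Section 5) give
\[
\cor\{E(\xi_s\mid X_s),E(\xi_t\mid X_t)\}=\Phi_{st}\prod_{v=s,t}\big[\var\{E(\xi_v\mid X_v)\}\big]^{1/2}.
\]
Here $\var\{E(\xi_v\mid X_v)\}=1-(1+\lambda_v^T\Psi_v^{-1}\lambda_v)^{-1}\ge1-\kappa/(2h)$. So the two targets differ by at most $\delta/2$. Changing $\delta$ by a constant factor changes $n_{st}(\delta)$ by at most the square of that factor, and the claim follows.

(ii) Say $h=h_s$. Take $\Phi$ and $\Phi'$ as in the proof of Proposition~\ref{prop:cor}, with $b=1/(4h)$. Under $\Phi$, let $\Psi_s=I$ and $\|\lambda_{s1}\|^2=\|\lambda_{s2}\|^2=h$. Under $\Phi'$, use loadings $\sqrt{1+b}\,\lambda_s$ and error covariance $I-b\lambda_s\lambda_s^T\succeq I/2$, leaving the other blocks unchanged. Both choices satisfy (A1) and (A2), and they give the same distribution of the indicators. By (\ref{gap}), their correlations differ by at least $1/(32mh)$.
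\end{proofof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.
\item Cook, R. D. and L. Forzani (2019). Partial least squares prediction in high-dimensional regression. \emph{Annals of Statistics} 47, 884--908.
\item Cook, R. D. and L. Forzani (2020). Fundamentals of path analysis in the social sciences. arXiv:2011.06436.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\item Dijkstra, T. K. and J. Henseler (2015). Consistent and asymptotically normal PLS estimators for linear structural equations. \emph{Computational Statistics \& Data Analysis} 81, 10--23.
\item Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.
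\item Du, H., H. Hu, and S. Lepsveridze (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\item Goodhue, D. L., W. Lewis, and R. Thompson (2012). Does PLS have advantages for small sample size or non-normal data? \emph{MIS Quarterly} 36, 981--1001.
\item Guionnet, A. (2019). \emph{Asymptotics of Random Matrices and Related Models: The Uses of Dyson--Schwinger Equations}. American Mathematical Society.
\item Hasegawa, H., A. Tamura, and Y. Okada (2026). Covariance-based structural equation modeling in small-sample settings with $p>n$. arXiv:2604.16894.
\item Henseler, J., T. K. Dijkstra, M. Sarstedt, et al.\ (2014). Common beliefs and reality about PLS. \emph{Organizational Research Methods} 17, 182--209.
\item Hui, B. S. and H. Wold (1982). Consistency and consistency at large of partial least squares estimates. In \emph{Systems under Indirect Observation, Part II}. North Holland.
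\item Keup, C. and L. Zdeborov\'a (2024). Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Lohm\"oller, J.-B. (1989). \emph{Latent Variable Path Modeling with Partial Least Squares}. Springer.
\item Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41, 1204--1231.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.
\item Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2, 1--24.
\item R\"onkk\"o, M. and J. Evermann (2013). A critical examination of common beliefs about partial least squares path modeling. \emph{Organizational Research Methods} 16, 425--448.
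\item Spearman, C. (1904). The proof and measurement of association between two things. \emph{American Journal of Psychology} 15, 72--101.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wright, S. (1934). The method of path coefficients. \emph{Annals of Mathematical Statistics} 5, 161--215.
\end{list}
}

\end{document}
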